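\documentclass[a4paper]{article}
\usepackage{amsthm,geometry}
\usepackage{amsmath,amssymb,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\biasPois}{\mathrm{bias}^\mathrm{Pois}}
\newcommand{\du}{\mathrm{d}u}
\newcommand{\dy}{\mathrm{d}y}

\title{A Riemann-sum proof of the bias asymptotics \\ for the plug-in entropy estimator under regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an infinite alphabet, the bias of the plug-in estimator $\hat H_n$ of the Shannon entropy $H(\bm p)$ can decay slowly.
For frequencies that vary regularly with index $\alpha\in(0,1)$ and slowly varying factor $L$, Hashino and Tsukuda proved that $|\E[\hat H_n]-H(\bm p)|\sim n^{\alpha-1}L(n)C_\alpha$ with an explicit constant $C_\alpha$, together with the same relation for a Poisson sample size.
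We give a short, self-contained proof of both statements.
Once the frequencies are ranked, the normalized bias is a Riemann sum, and Jensen's inequality supplies the bound needed to pass to the limit.
The proof uses only the definition of regular variation and requires no de-Poissonization.
\end{abstract}

\section{Introduction}
The entropy of the empirical distribution underestimates, on average, the entropy of the distribution being sampled.
When the support is infinite, the size of this error depends on how fast the frequencies decay.
Antos and Kontoyiannis~\cite{AK} obtained rates of convergence for polynomially decaying frequencies.
Hashino and Tsukuda~\cite{HT} recently found the exact first-order term of the bias in the regularly varying occupancy model of Karlin~\cite{Karlin}, which is surveyed by Gnedin et al.~\cite{GHP}.
Their proof, the only one we know, integrates by parts against the counting measure of the frequencies.
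This produces a kernel $\psi$, which they estimate from both sides in two ranges and combine with the Potter bounds.
They reach a fixed sample size through a further lemma, based on a convex-order comparison of binomial and Poisson laws.

We prove the same results without these ingredients.
The bias, multiplied by the sample size, is a sum over categories, and each term is a bounded function of the expected count in that category.
If the rank $j$ is written as $u\,n^\alpha L(n)$, the expected count $np_j$ tends to $u^{-1/\alpha}$.
The normalized sum is therefore a Riemann sum in $u$, and dominated convergence gives its limit for binomial and Poisson counts alike.
The kernel $\psi$ plays no part in this argument.
It enters only afterwards, to put the constant in the form stated in~\cite{HT}.

Several of the ideas we combine are known.
The decomposition over categories and the derivative formula~\eqref{eq:deriv} occur in~\cite{HT}.
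Jensen's inequality is a familiar way to bound this bias~\cite{AK,Paninski}, and the change of measure behind Lemma~\ref{lem:cell}(i) is also used by Jiao and Han~\cite{JH}.
Paninski~\cite{Paninski} used Poisson limits to describe the bias on finite alphabets whose size is proportional to $n$.
Passing from the counting function to the ranked frequencies is the classical inversion of regular variation; see~\cite[Section~1.5]{BGT} and~\cite[Proposition~23]{GHP}.
Our doubling argument is the usual elementary substitute for the Potter bounds for monotone functions.
No result from these references is assumed below.

Section~\ref{sec:setting} fixes the notation and the assumption.
Section~\ref{sec:pois} expresses the bias in both sampling models as a sum and states our only lemma.
Section~\ref{sec:main} contains the asymptotic formulas, and Section~\ref{sec:proof} contains the proofs.

\section{Setting}\label{sec:setting}
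Let $\bm p=(p_j)_{j\ge1}$ be a sequence of positive numbers with sum $1$, and let
\[
H(\bm p)\coloneqq-\sum_{j\ge1}p_j\log p_j .
\]
Relabeling the categories affects neither the entropy nor its estimators, so we take $p_1\ge p_2\ge\cdots$.
Put $\vec\nu(x)\coloneqq\#\{j:p_j\ge x\}$ for $x>0$.
Our hypothesis is that of~\cite{HT}.

\begin{ass}\label{ass:1}
For some $\alpha\in(0,1)$ and some $L$ slowly varying at infinity,
\[
\vec\nu(x)=x^{-\alpha}L(x^{-1})\qquad(0<x\le1).
\]
\end{ass}

It is convenient to work with
\[
V(t)\coloneqq\vec\nu(1/t)=\#\{j:tp_j\ge1\}\qquad(t>0).
\]
Assumption~\ref{ass:1} says that $V(t)=t^\alpha L(t)$ for $t\ge1$ and, by the definition of slow variation, that
\begin{equation}\label{eq:RV}
\lim_{t\to\infty}\frac{V(\lambda t)}{V(t)}=\lambda^\alpha\qquad(\lambda>0).
\end{equation}

Let $X_{n,j}$ count the occurrences of category $j$ among $n$ independent draws from $\bm p$.
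With the convention $0\log0=0$, the plug-in estimator and its bias are
\[
\hat H_n\coloneqq-\sum_{j\ge1}\frac{X_{n,j}}{n}\log\frac{X_{n,j}}{n},
\qquad
\bias(n)\coloneqq\E[\hat H_n]-H(\bm p).
\]

\section{Poissonization}\label{sec:pois}
Write $P_y$ for a Poisson variable with mean $y$, and $B_{n,x}$ for a binomial variable with parameters $n$ and $x$.
If the number of draws is an independent Poisson variable $N(t)$ with mean $t$, the count $X_j(t)$ of category $j$ has the law of $P_{tp_j}$.
As in~\cite{HT}, set
\[
\hat H(t)\coloneqq-\sum_{j\ge1}\frac{X_j(t)}{t}\log\frac{X_j(t)}{t},
\qquad
\biasPois(t)\coloneqq\E[\hat H(t)]-H(\bm p).
\]

Let $f(x)\coloneqq x\log x$, and define
\[
\phi(y)\coloneqq\E[f(P_y)]-f(y)\quad(y>0),
\qquad
\phi_n(y)\coloneqq\E[f(B_{n,y/n})]-f(y)\quad(0<y\le n).
\]
Both functions are non-negative because $f$ is convex.
Also, $\phi$ is smooth, because the power series $e^y\E[f(P_y)]=\sum_k f(k)y^k/k!$ converges everywhere.
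Expanding the logarithms gives
\[
tH(\bm p)=t\log t-\sum_{j\ge1}f(tp_j),
\qquad
t\hat H(t)=N(t)\log t-\sum_{j\ge1}f(X_j(t)).
\]
The last sum has non-negative terms and is at most $N(t)^2$, so its expectation is finite and can be taken termwise.
Subtracting, and doing the same with $n$ in place of $t$ and $N(t)$, we obtain
\begin{equation}\label{eq:sum}
t\,|\biasPois(t)|=\sum_{j\ge1}\phi(tp_j),
\qquad
n\,|\bias(n)|=\sum_{j\ge1}\phi_n(np_j).
\end{equation}
These identities hold in $[0,\infty]$, so the finiteness of $H(\bm p)$ need not be known in advance; it follows from Theorem~\ref{thm:main}.

To bound the summands, let
\[
g(y)\coloneqq y\log(1+y^{-1})\qquad(y>0).
\]
This function is increasing and at most $1$, by the concavity of $z\mapsto\log(1+z)$.

\begin{lem}\label{lem:cell}
(i) On their domains, $\phi\le g$ and $\phi_n\le g$.
(ii) If $y_n\to y\in(0,\infty)$, then $\phi_n(y_n)\to\phi(y)$.
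\end{lem}

\section{Main result}\label{sec:main}
The next two statements are Theorem~4.1 and Corollary~4.2 of~\cite{HT}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:1},
\[
|\biasPois(t)|\sim t^{\alpha-1}L(t)C_\alpha\qquad(t\to\infty).
\]
Here $C_\alpha>0$ is given by the absolutely convergent integral
\[
C_\alpha\coloneqq\int_0^\infty y^{-\alpha}\psi(y)\,\dy,
\qquad
\psi(y)\coloneqq-\log y-1+\E[(P_y+1-y)\log(P_y+1)].
\]
\end{thm}

The same proof, with $\phi_n$ in place of $\phi$, covers a fixed sample size.

\begin{cor}\label{cor:main}
Under Assumption~\ref{ass:1},
\[
|\bias(n)|\sim n^{\alpha-1}L(n)C_\alpha\qquad(n\to\infty).
\]
\end{cor}

\begin{rem}
The proof shows that $C_\alpha=\alpha\int_0^\infty y^{-\alpha-1}\phi(y)\,\dy$.
Inserting $\max\{0,-y\log y\}\le\phi(y)\le g(y)$ gives
\[
\frac{\alpha}{(1-\alpha)^2}\le C_\alpha\le\frac{\pi\alpha}{(1-\alpha)\sin\pi\alpha}.
\]
Thus $C_\alpha\sim(1-\alpha)^{-2}$ as $\alpha\uparrow1$, which accounts for the growth observed numerically in~\cite{HT}.
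For example, the bounds give $90\le C_{0.9}\le91.5$, and the value tabulated there is $91.065$.
\end{rem}

\section{Proofs}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:cell}}
\begin{proof}
(i) Let $X$ be $P_y$ or $B_{n,y/n}$, so that $\E[X]=y$ and $\E[X^2]\le y^2+y$.
Jensen's inequality for the logarithm, under the probability measure with density $X/y$, gives
\[
\E[f(X)]-f(y)=y\,\E\left[\frac Xy\log\frac Xy\right]\le y\log\frac{\E[X^2]}{y^2}\le g(y).
\]

(ii) By the Poisson limit theorem, $B_{n,y_n/n}$ converges in law to $P_y$.
The second moments are bounded and $f(k)=o(k^2)$, so the variables $f(B_{n,y_n/n})$ are uniformly integrable.
Their means therefore tend to $\E[f(P_y)]$, while $f(y_n)\to f(y)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\ge1/p_1$, define the step function
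\[
q_t(u)\coloneqq t\,p_{\lceil uV(t)\rceil}\qquad(u>0).
\]
Its $j$th step has height $tp_j$ and width $1/V(t)$, so \eqref{eq:sum} becomes
\begin{equation}\label{eq:riemann}
\frac{|\biasPois(t)|}{t^{\alpha-1}L(t)}=\frac1{V(t)}\sum_{j\ge1}\phi(tp_j)=\int_0^\infty\phi(q_t(u))\,\du .
\end{equation}
Since the frequencies are ranked, $tp_j\ge y$ holds exactly when $j$ is at most the integer $V(t/y)$.
Hence, for $u,y>0$,
\begin{equation}\label{eq:inverse}
q_t(u)\ge y\quad\Longleftrightarrow\quad u\le\frac{V(t/y)}{V(t)} .
\end{equation}
By \eqref{eq:RV}, the ratio tends to $y^{-\alpha}$.
So for large $t$ we have $q_t(u)\ge y$ if $y<u^{-1/\alpha}$, and $q_t(u)<y$ if $y>u^{-1/\alpha}$.
That is,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}q_t(u)=u^{-1/\alpha}\qquad(u>0).
\end{equation}

To dominate the integrand, fix $\beta\in(\alpha,1)$ and use \eqref{eq:RV} to choose $t_0\ge1/p_1$ with $V(2t)\le2^\beta V(t)$ for all $t\ge t_0$.
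Given $u>1$, let $k\ge0$ be the integer with $2^{k\beta}<u\le2^{(k+1)\beta}$.
For $t\ge t_0$ we have $V(2^kt)/V(t)\le2^{k\beta}<u$, so \eqref{eq:inverse} gives $q_t(u)<2^{-k}\le2u^{-1/\beta}$.
Thus, for all $t\ge t_0$,
\begin{equation}\label{eq:dom}
g(q_t(u))\le
\begin{cases}
1&(0<u\le1),\\
g(2u^{-1/\beta})&(u>1).
\end{cases}
\end{equation}
The right-hand side is integrable, since it is bounded and is $O(u^{-1/\beta}\log u)$ as $u\to\infty$.
As $\phi$ is continuous and $0\le\phi\le g$, dominated convergence shows that \eqref{eq:riemann} tends to the finite limit
\begin{equation}\label{eq:const}
\int_0^\infty\phi(u^{-1/\alpha})\,\du=\alpha\int_0^\infty y^{-\alpha-1}\phi(y)\,\dy .
\end{equation}
This limit is positive because $\phi(y)\ge-y\log y>0$ on $(0,1)$.

It remains to recognize \eqref{eq:const} as $C_\alpha$.
Differentiating the power series for $e^y\E[f(P_y)]$ and using $\E[f(P_y)]=y\E[\log(P_y+1)]$, we get
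\begin{equation}\label{eq:deriv}
\phi'(y)=\E[f(P_y+1)-f(P_y)]-1-\log y=\psi(y).
\end{equation}
Since $0\le\phi\le g$, the product $y^{-\alpha}\phi(y)$ tends to $0$ at both $0$ and $\infty$.
Integration by parts therefore turns \eqref{eq:const} into the improper integral $\int_0^\infty y^{-\alpha}\psi(y)\,\dy=C_\alpha$.
For absolute convergence, insert $f(k+1)-f(k)\le f'(k+1)=1+\log(k+1)$ into \eqref{eq:deriv} to get $\psi(y)\le\phi(y)/y$.
The positive part of $y^{-\alpha}\psi(y)$ is then integrable by \eqref{eq:const}, and so is the negative part, because the improper integral converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By \eqref{eq:limit} and Lemma~\ref{lem:cell}(ii), $\phi_n(q_n(u))\to\phi(u^{-1/\alpha})$ for every $u>0$.
Since $0\le\phi_n\le g$, the majorant \eqref{eq:dom} applies again, and \eqref{eq:sum} gives
\[
\frac{|\bias(n)|}{n^{\alpha-1}L(n)}=\int_0^\infty\phi_n(q_n(u))\,\du\longrightarrow\int_0^\infty\phi(u^{-1/\alpha})\,\du=C_\alpha .\qedhere
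\]
\end{proof}

\end{document}
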